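\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rR}{\mathrm{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Exponential lower bounds for learning noisy $T$-depth one circuits with few-copy measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lai and Cheng learn the output state of an $n$-qubit circuit of $T$-depth one and full $T$-rank from $O(3^kn)$ copies, measured at most two at a time, where $k$ is the number of $T$ gates. Recent algorithms remove the exponential factor when there is no noise. We show, without any computational assumption, that noise brings it back.
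If $\lfloor 2k/5\rfloor$ known output qubits are lost, then learning the state of the others takes $2^{\Omega(k)}$ queries for every adaptive learner that measures at most $k/200$ outputs jointly and keeps only classical information between measurements. The learner may query the circuit or its complex conjugate on any inputs that are not entangled with each other or with a memory. Since $O(4^kn)$ copies and Bell measurements suffice, the complexity is $2^{\Theta(k)}$ up to a factor of $n$.
Without full $T$-rank, and for computational basis inputs, an arbitrarily small constant rate of depolarizing noise on the output already forces $2^{\Omega(k)}$ queries for measurements on a small constant times $k$ copies.
Both bounds come from a general inequality, which limits every many-copy measurement of a noisy Clifford orbit in terms of the fourth moment of the Pauli spectrum.
\end{abstract}

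\section{Introduction}
\IEEEPARstart{S}{uppose} that we can run an unknown quantum circuit $U$, but that its output is damaged before it reaches us. Some qubits may be lost, or each qubit may be slightly depolarized. How many runs do we need in order to describe the state that we receive? We study this question for circuits with a single stage of $T$ gates, and for learners that can store only a limited number of outputs at a time.

Without noise, two copies at a time go a long way. Montanaro identified stabilizer states by Bell sampling~\cite{Mon17}. Lai and Cheng~\cite{LC22} extended the method to circuits of $T$-depth one that satisfy a nondegeneracy condition called \emph{full $T$-rank}. With $k$ $T$ gates, they use Pauli and Bell measurements on $O(3^kn)$ copies of the output state. Arbitrary circuits with $k$ $T$ gates were then treated at a cost of $2^{O(k)}\mathrm{poly}(n)$~\cite{GIKL23,LOH24}. Most recently, Haug~\cite{Haug26} and Aguilar \emph{et al.}~\cite{AJEB26} gave efficient learners for product states scrambled by a Clifford unitary. The outputs considered in~\cite{LC22} are of this form, so the factor $3^k$ is unnecessary in the noiseless case.

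Lai and Cheng expected noise to make learning computationally hard, by analogy with learning parity with noise. Hardness results of that kind are known, for instance for output distributions~\cite{Hin23}, but they are conditional and do not limit the number of queries. It is also known that noise can make two ideal states nearly indistinguishable~\cite{ABDY23}. This obstacle disappears when the target is the \emph{noisy} state, as it is here. In fact, polynomially many copies always suffice for our task if they can all be measured together~\cite{BO21}. The question is whether Bell sampling, or any other measurement of a few copies, can do as well.

Our first result is that it cannot, even for the circuits of~\cite{LC22}. A \emph{$t$-copy learner} works in rounds. In each round it queries $U$ or $U^*$ on $t$ separate input states of its choice and measures the $t$ noisy outputs jointly. It keeps only classical information between rounds, and its computing power is unlimited. It succeeds if it describes the noisy output on $\ket{0^n}$ to trace distance $1/2$ (Definition~\ref{def:learner}).

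\begin{theorem}[Lost qubits]\label{thm:loss}
For each $k$ there is a distribution over $k$-qubit circuits of $T$-depth one and full $T$-rank, with $k$ $T$ gates, such that the following holds when the last $\lfloor 2k/5\rfloor$ output qubits are lost. A $t$-copy learner with $t\le k/200$ and at most $2^{k/50}$ rounds succeeds with probability $o(1)$ as $k\to\infty$.
\end{theorem}

For any $T$-depth one circuit and any fixed set of lost qubits, a two-copy learner finds the remaining state exactly from $O(4^kn)$ copies (Theorem~\ref{thm:upper}). Thus the $T$ gates are responsible for the difficulty, and the exponent in Theorem~\ref{thm:loss} is optimal up to a constant factor.

Our second result is that much weaker noise suffices once full $T$-rank is dropped.

\begin{theorem}[Weak depolarizing noise]\label{thm:dep}
Fix $0<q\le 1/10$. For each multiple $k$ of $3$ there is a distribution over $T$-depth one circuits with $k$ $T$ gates on $4k/3$ qubits such that the following holds when each output qubit is depolarized independently with probability $q$. A $t$-copy learner that uses computational basis inputs, with $t\le q^2k/2000$ and at most $2^{q^2k/200}$ rounds, succeeds with probability $o(1)$ as $k\to\infty$.
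\end{theorem}

Both theorems follow from an inequality that makes no reference to $T$ gates. For an $n$-qubit state $\sigma$, let
\[
\kappa(\sigma)=\sum_{P\in\{I,X,Y,Z\}^{\otimes n}}\tr(P\sigma)^4 .
\]
For a pure state, $n-\log_2\kappa$ is the stabilizer R\'enyi entropy of order two~\cite{LOH22}.

\begin{theorem}[Noisy Clifford orbits]\label{thm:orbit}
Let $\sigma_1,\dots,\sigma_t$ be $n$-qubit states with $\kappa(\sigma_j)\le\kappa$. Let $C$ be a uniformly random Clifford unitary, and for each $j$ fix whether $C_{(j)}$ denotes $C$ or $C^*$. Let the channel $\cN$ and the number $\theta$ be one of the following:
\begin{enumerate}[(a)]
\item $m$ fixed qubits are lost, and $\theta=2^{-m}\sqrt\kappa$;
\item every qubit is depolarized independently with probability $q$, and $\theta=(1-q^2/26)^n\kappa$.
\end{enumerate}
Fix any POVM on $nt$ qubits. Let $p_C$ be its outcome distribution on $\bigotimes_j\cN(C_{(j)}\sigma_jC_{(j)}^\dag)$, and let $p_0$ be its outcome distribution on the maximally mixed state. Then the total variation distance satisfies
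\[
\E_C\TV(p_C,p_0)\le 5\cdot 64^t\sqrt\theta .
\]
\end{theorem}

For a pure state in case (a), $\theta^2$ is within a constant factor of the mean $\chi^2$-divergence of a Bell sample from the uniform distribution. Hence, when this Bell signal is $2^{-\Omega(n)}$, no measurement on $o(n)$ copies has a non-negligible signal either.

We now compare with earlier lower bounds. Chen \emph{et al.} developed the standard framework for learners with limited quantum memory and gave tasks that separate different numbers of copies~\cite{CCHL21,CCHL21b}; see also~\cite{CGY24,NTGK25}. These works do not treat circuits of $T$-depth one. For Clifford orbits, Hinsche and Helsen~\cite{HH25} combined the Clifford commutant of Gross, Nezami, and Walter~\cite{GNW21} with the separability of the measurement to bound single-copy stabilizer testing. Arunachalam and Schatzki~\cite{AS26} treated a limited quantum memory. The bounds there are polynomial in $n$. Haferkamp \emph{et al.}~\cite{HMH23} and Bittel and Leone~\cite{BL25} used the commutant to show that non-Clifford gates, or a large stabilizer entropy, produce approximate designs. A design of polynomial order controls only polynomially many copies in total, whereas we need to control exponentially many.

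We use the same commutant. The new ingredient is a weight for each of its basis elements, defined by packing four disjoint independent sets of coordinates into a binary code. This weight bounds how large the element can be on a measurement (Lemma~\ref{lem:meas}). Its reciprocal, times a power of $\kappa$, bounds how large the element can be on the states (Lemma~\ref{lem:state}). The powers of the dimension cancel exactly, so the decay caused by noise (Lemma~\ref{lem:noise}) is enough to make the sum small. Table~\ref{tab} lists the resulting bounds.

Section~\ref{sec:pre} fixes the model and recalls the commutant. Section~\ref{sec:weights} introduces the weights, and Section~\ref{sec:orbit} proves Theorem~\ref{thm:orbit}. Section~\ref{sec:learn} applies it to circuits of $T$-depth one. Open problems are collected in Section~\ref{sec:disc}.

\begin{table*}[t]
\centering
\begin{tabular}{c|c|c|c}
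\hline\hline
Circuit of $T$-depth one & Noise on the output & Copies per measurement & Number of queries\\
\hline
full $T$-rank & none & $2$ & $O(3^kn)$ \cite{LC22}\\
full $T$-rank & lost qubits & at most $k/200$ & $2^{\Omega(k)}$ (Theorem~\ref{thm:loss})\\
any $T$-rank & lost qubits & $2$ & $O(4^kn)$ (Theorem~\ref{thm:upper})\\
any $T$-rank, basis inputs & depolarizing, $0<q\le 1/10$ & at most $q^2k/2000$ & $2^{\Omega(q^2k)}$ (Theorem~\ref{thm:dep})\\
any $T$-rank & either & unrestricted & $\mathrm{poly}(n)$ \cite{BO21}\\
\hline\hline
\end{tabular}
\vspace{0.5em}
\caption{Queries needed to learn the noisy output state on input $\ket{0^n}$ (with $k$ $T$ gates).}\label{tab}
\end{table*}

\section{Preliminaries}\label{sec:pre}

\subsection{Circuits, noise, and learners}
We write $d=2^n$. The Clifford group modulo phases is $\Cl_n$, and $T=\mathrm{diag}(1,e^{i\pi/4})$. For a binary vector $u$, the operators $X^u$, $Z^u$, and $T^u$ apply the named gate at the positions where $u$ is one. Complex conjugation in the computational basis is denoted by $^*$.

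A circuit of \emph{$T$-depth one} has the form $U=C_2T^vC_1$ with $C_1,C_2\in\Cl_n$, and $k$ is the Hamming weight of $v$. Following~\cite{LC22}, it has \emph{full $T$-rank} if the $X$ part of the stabilizer tableau of $C_1\ket{0^n}$, restricted to the support of $v$, has rank $k$.

To \emph{depolarize} a qubit is to replace it by $I/2$. A \emph{lost} qubit is depolarized with probability one. The noise channel $\cN$ is always known to the learner.

\begin{definition}\label{def:learner}
In each round, a \emph{$t$-copy learner} chooses $n$-qubit states $\ket{\xi_1},\dots,\ket{\xi_t}$, chooses each $U_j$ to be $U$ or $U^*$, and applies a POVM of its choice to
\[
\bigotimes_{j=1}^t\cN\big(U_j\ket{\xi_j}\bra{\xi_j}U_j^\dag\big).
\]
These choices may be random and may depend on all earlier outcomes. At the end the learner outputs a classical description of a state $\hat\rho$. It \emph{succeeds} if $\frac12\|\hat\rho-\rho_U\|_1\le\frac12$, where $\rho_U=\cN(U\ket{0^n}\bra{0^n}U^\dag)$.
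\end{definition}

A standard hybrid argument reduces many rounds to one.

\begin{lemma}\label{lem:rounds}
Let $U$ be random. Suppose that, for every fixed choice of a round, the outcome distribution has mean total variation distance at most $\epsilon$ from the one obtained on maximally mixed outputs. Suppose also that there are projectors $\Pi_U$ with $\tr(\Pi_U\rho_U)\ge5/6$ and $\E\,\Pi_U\le\beta I$. Then a learner with $n_0$ rounds succeeds with probability at most $n_0\epsilon+3\beta$.
\end{lemma}
\begin{proof}
Run the learner once on the true outputs and once on maximally mixed outputs, coupling each round optimally as long as the two histories agree. The history of the second run is independent of $U$. Hence the runs first disagree in a given round with probability at most $\epsilon$. Success implies $\tr(\Pi_U\hat\rho)\ge1/3$. In the second run $\hat\rho$ is independent of $U$, so this event has probability at most $3\beta$ by Markov's inequality.
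\end{proof}

\subsection{The Clifford commutant}
Let $M$ be a number of copies. All orthogonality of binary vectors refers to the dot product modulo two. For a self-dual subspace $\Lambda=\Lambda^\perp\subset\F^M\oplus\F^M$, define
\[
r(\Lambda)=\sum_{(x,y)\in\Lambda}\ket{x}\bra{y},\qquad R(\Lambda)=r(\Lambda)^{\otimes n}.
\]
The $i$th factor of $R(\Lambda)$ acts on the $i$th qubits of the $M$ copies. The subspace $\Delta=\{(x,x)\}$ gives the identity. In terms of the metric $\dist(\Lambda,\Lambda')=M-\dim(\Lambda\cap\Lambda')$,
\begin{equation}\label{eq:gram}
\tr\big(R(\Lambda)^\dag R(\Lambda')\big)=d^{M-\dist(\Lambda,\Lambda')}.
\end{equation}
We put $\ell(\Lambda)=\dist(\Lambda,\Delta)$.

At most $4^{Mj}$ self-dual subspaces $\Lambda'$ are at distance $j$ from $\Lambda$. Indeed, there are at most $2^{Mj}$ choices for $H=\Lambda\cap\Lambda'$, and $\Lambda'/H$ is one of the $2^{j^2}$ complements of $\Lambda/H$ in $H^\perp/H$.

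\begin{lemma}[{\cite[Theorem 4.3]{GNW21}}]\label{lem:gnw}
Let $n\ge M-1$, and for each $j$ fix whether $C_{(j)}$ denotes $C$ or $C^*$. There is a set $\Sigma$ of self-dual subspaces, containing $\Delta$, such that the $R(\Lambda)$ with $\Lambda\in\Sigma$ form a basis of the commutant of $\{C_{(1)}\otimes\dots\otimes C_{(M)}:C\in\Cl_n\}$.
\end{lemma}

The cited theorem has no conjugated factors. Conjugating the $j$th factor transposes the $j$th copy of every element of the commutant. This exchanges $x_j$ and $y_j$, which preserves self-duality and fixes $\Delta$.

The \emph{defect spaces} of $\Lambda$ are
\[
N_\rL=\{u:(u,0)\in\Lambda\},\qquad N_\rR=\{v:(0,v)\in\Lambda\}.
\]
Both are self-orthogonal. By self-duality, the two projections of $\Lambda$ are $N_\rL^\perp$ and $N_\rR^\perp$. Thus the defect spaces have a common dimension $h(\Lambda)\le\ell(\Lambda)$, and $\Lambda$ induces a bijection from $N_\rR^\perp/N_\rR$ to $N_\rL^\perp/N_\rL$. For a self-orthogonal code $N$, let
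\[
\pi(N)=\E_{u,v\in N}X^uZ^v .
\]
This is the projector onto the span of the uniform superpositions over the cosets of $N$ in $N^\perp$. So $2^{-h}r(\Lambda)$ is a partial isometry from the range of $\pi(N_\rR)$ to that of $\pi(N_\rL)$. For any state $\sigma$ and any self-dual $\Lambda_1,\dots,\Lambda_n$, the Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:cs}
\Big|\tr\Big(\sigma\bigotimes_i r(\Lambda_i)\Big)\Big|\le2^{\sum_ih(\Lambda_i)}\sqrt{\tr(\sigma\Pi_\rL)\tr(\sigma\Pi_\rR)},
\end{equation}
where $\Pi_\rL=\bigotimes_i\pi(N_\rL(\Lambda_i))$ and $\Pi_\rR$ is defined similarly.

\section{Characterizing the commutant by weights}\label{sec:weights}

\subsection{Packing independent coordinates}
Let $N\subset\F^M$ be a linear code. A set of coordinates is \emph{independent} for $N$ if the corresponding coordinate functionals on $N$ are linearly independent.

\begin{definition}
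Let $f(N)$ be the largest total size of four pairwise disjoint independent sets for $N$. For a self-dual $\Lambda$, put
\[
s(\Lambda)=\frac{f(N_\rL)+f(N_\rR)}4,\qquad w(\Lambda)=s(\Lambda)-h(\Lambda).
\]
We call $d^{w(\Lambda)}$ the \emph{weight} of $R(\Lambda)$.
\end{definition}

\begin{example}
A permutation of the copies has no defects, so its weight is one. For $M=4$, the operator $d^{-1}\sum_PP^{\otimes4}$ has $N_\rL=N_\rR=\{0000,1111\}$. Hence $h=1$, $s=2$, and its weight is $d$. Its expectation is $d$ on two copies of a Bell basis vector and $\kappa(\sigma)/d$ on $\sigma^{\otimes4}$. The next two subsections extend this cancellation to the whole commutant.
\hfill$\Box$
\end{example}

\begin{lemma}\label{lem:pack}
Let $N$ be a code of dimension $a$.
\begin{enumerate}[1)]
\item If the dot product has rank $e$ on $N$, then $N$ has two disjoint independent sets of total size at least $2a-e$.
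\item If $N'\subset N$ has codimension $c$, then $f(N)-4c\le f(N')\le f(N)$.
\item If, moreover, $N'$ consists of all words of $N$ that vanish on some set $E$, then $f(N')\le f(N)-c$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Up to the order of the coordinates, $N$ has a generator matrix $[I\,|\,G]$. Its Gram matrix $I+GG^{\mathsf T}$ has rank $e$, so $\rank G\ge a-e$.

2) A set that is independent for $N'$ is independent for $N$. Conversely, restricting a family of functionals to $N'$ lowers its rank by at most $c$.

3) Independent sets for $N'$ avoid $E$. Choose $c$ coordinates in $E$ that are independent for $N$ and add them to the first of the four sets. The result is independent for $N$, as one sees by first restricting any dependency to $N'$.
\end{proof}

Part 1) with $e=0$ shows that a defect space satisfies $2h\le f\le 4h$. Therefore
\begin{equation}\label{eq:range}
h\le s\le 2h,\qquad 0\le w\le h\le\ell .
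\end{equation}

\subsection{Product states}
\begin{lemma}\label{lem:state}
Let $\sigma=\sigma_1\otimes\dots\otimes\sigma_M$ with $\kappa(\sigma_j)\le\kappa$, and put $F(\Lambda)=\tr(R(\Lambda)^\dag\sigma)$. For all self-dual $\Lambda$ and $\Lambda'$,
\[
|F(\Lambda)|\le\min\Big\{1,\ \kappa^{s(\Lambda')/2}\,d^{\dist(\Lambda,\Lambda')-w(\Lambda')}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $N$ be self-orthogonal. Then $\pi(N)^{\otimes n}$ is the mean of a random Pauli operator $P_1\otimes\dots\otimes P_M$, where $P_j$ acts on the $j$th copy. For an independent set $I$, the operators $(P_j)_{j\in I}$ are independent and uniform up to phases. Take four disjoint independent sets of total size $f(N)$, bound the factors outside them by one, and apply H\"older's inequality. This gives
\begin{equation}\label{eq:holder}
\tr\big(\sigma\,\pi(N)^{\otimes n}\big)\le\E\prod_j|\tr(\sigma_jP_j)|\le(\kappa/d^2)^{f(N)/4}.
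\end{equation}
We may instead use the two sets from Lemma~\ref{lem:pack}, part 1), together with $\sum_P\tr(P\sigma_j)^2\le d$. This bounds the same quantity by $d^{-\dim N}$, and then \eqref{eq:cs} yields $|F(\Lambda)|\le1$.

For the second bound, we mark the data of $\Lambda'$ by primes. Let $a_\rL$ and $a'_\rL$ be the codimensions of $N_\rL\cap N'_\rL$ in $N_\rL$ and in $N'_\rL$, and define $a_\rR$ and $a'_\rR$ likewise. We have $\pi(N_\rL)\le\pi(N_\rL\cap N'_\rL)$ and $\kappa\ge1$. So \eqref{eq:holder} and Lemma~\ref{lem:pack}, part 2), give
\[
\tr\big(\sigma\,\pi(N_\rL)^{\otimes n}\big)\le\kappa^{f(N'_\rL)/4}\,d^{-f(N'_\rL)/2+2a'_\rL},
\]
and similarly on the right. Since $h=h'+a_\rR-a'_\rR$, inequality \eqref{eq:cs} becomes
\[
|F(\Lambda)|\le\kappa^{s'/2}d^{\,h-s'+a'_\rL+a'_\rR}=\kappa^{s'/2}d^{\,a'_\rL+a_\rR-w'}.
\]
Finally, let $H=\Lambda\cap\Lambda'$. The dot product pairs $\Lambda/H$ perfectly with $\Lambda'/H$, and both spaces have dimension $\dist(\Lambda,\Lambda')$. The image of $0\oplus N_\rR$ in the first has dimension $a_\rR$, and the image of $N'_\rL\oplus0$ in the second has dimension $a'_\rL$. These images are orthogonal, so $a'_\rL+a_\rR\le\dist(\Lambda,\Lambda')$.
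\end{proof}

\subsection{Measurements}
From now on $M=2t$, and the copies are divided into two blocks of $t$. We call a state $\Theta$ on the $M$ copies \emph{balanced} if it is separable across the two blocks and its marginal on each block is maximally mixed. Arbitrary entanglement within a block is allowed.

\begin{lemma}\label{lem:meas}
For a balanced state $\Theta$ and any self-dual $\Lambda_1,\dots,\Lambda_n$,
\[
\Big|\tr\Big(\Theta\bigotimes_ir(\Lambda_i)\Big)\Big|\le\prod_i2^{w(\Lambda_i)}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:cs}, it is enough to prove
\begin{equation}\label{eq:goal}
\tr(\Theta\Pi)\le\prod_i2^{f(N_i)/2-2h_i},\qquad\Pi=\bigotimes_i\pi(N_i),
\end{equation}
for all self-orthogonal codes $N_i$, where $h_i=\dim N_i$.

Let $a_i$ and $b_i$ be the dimensions of the subcodes of $N_i$ supported on the first and on the second block. The projections of $N_i$ to these blocks have dimensions $h_i-b_i$ and $h_i-a_i$. Because $N_i$ is self-orthogonal, the dot product has the same rank $e_i$ on both projections. Applying Lemma~\ref{lem:pack}, part 1), in each block, we obtain
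\begin{equation}\label{eq:f}
f(N_i)\ge4h_i-2(a_i+b_i+e_i).
\end{equation}
Let $a$, $b$, and $e$ be the sums of $a_i$, $b_i$, and $e_i$ over $i$.

The projector $\Pi$ is the mean of the elements $g_1\otimes g_2$ of a stabilizer group, where $g_1$ and $g_2$ act on the two blocks. Up to phase, $g_1$ is uniform in a group of Pauli operators on which the commutation form has rank $2e$. After a Clifford change of basis, we can therefore write $g_1=P\otimes z$, where $P$ is a uniform Pauli operator on $e$ qubits and is independent of $z$. For $\alpha\ge0$, let $\alpha_z$ be the partial trace of $\alpha(I\otimes z)$ onto these $e$ qubits. Then $\|\alpha_z\|_2\le\|\alpha_z\|_1\le\tr\alpha$, and so
\begin{equation}\label{eq:unc}
\E|\tr(\alpha g_1)|^2=2^{-e}\,\E_z\|\alpha_z\|_2^2\le2^{-e}(\tr\alpha)^2 .
\end{equation}
The same holds for $g_2$.

The stabilizers supported on the first block define a projector $\Pi_1$ of normalized trace $4^{-a}$. Those on the second block define $\Pi_2$, of normalized trace $4^{-b}$, and $\Pi\le\Pi_1\otimes\Pi_2$. Let $\alpha\otimes\beta$ be a product state. Its value on $\Pi$ is unchanged if we replace $\alpha$ by $\Pi_1\alpha\Pi_1$ and $\beta$ by $\Pi_2\beta\Pi_2$. The Cauchy--Schwarz inequality and \eqref{eq:unc} then give
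\begin{align*}
\tr\big((\alpha\otimes\beta)\Pi\big)&\le2^{-e}\tr(\alpha\Pi_1)\tr(\beta\Pi_2)\\
&\le2^{-e}\sqrt{\tr(\alpha\Pi_1)\tr(\beta\Pi_2)}.
\end{align*}
Average over a separable decomposition of $\Theta$ and use the Cauchy--Schwarz inequality once more. The marginals are maximally mixed, so $\tr(\Theta\Pi)\le2^{-e-a-b}$. Together with \eqref{eq:f}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Noise}
For $E\subset\{1,\dots,M\}$, let $\cD_E$ be the channel on $M$ qubits that depolarizes those in $E$.

\begin{lemma}\label{lem:erase}
For each self-dual $\Lambda$ there is a binary $M\times M$ matrix $W$ of rank $\ell(\Lambda)$ with the following property. For every $E$ there are a self-dual $\Lambda_E$ and an integer $c$ such that $\cD_E(r(\Lambda))=2^{-c}r(\Lambda_E)$ and
\[
w(\Lambda_E)-c\le w(\Lambda)-\tfrac14\rank W_{E,E}.
\]
\end{lemma}
\begin{proof}
Let $V=\{x+y:(x,y)\in\Lambda\}$, which has dimension $\ell$. Let $V_E$ be the subcode vanishing on $E$, and let $c$ be its codimension. Put $\Delta_E=\{(z,z):z\in\F^E\}$ and
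\[
\Lambda_E=(\Lambda\cap\Delta_E^\perp)+\Delta_E .
\]
Self-duality gives $V^\perp=\{z:(z,z)\in\Lambda\}$, and hence $\dim(\Lambda\cap\Delta_E)=|E|-c$. It follows that the self-orthogonal space $\Lambda_E$ has dimension $M$. The channel $\cD_E$ sends $\ket x\bra y$ to zero unless $x$ and $y$ agree on $E$, and in that case to $\E_{z\in\F^E}\ket{x+z}\bra{y+z}$. Summing over $\Lambda$ yields $\cD_E(r(\Lambda))=2^{-c}r(\Lambda_E)$.

To follow the defect spaces, we use a bilinear form on $V$. For $u=x+y$ and $u'=x'+y'$ with $(x,y),(x',y')\in\Lambda$, set
\[
B(u,u')=x\cdot u'=u\cdot y'.
\]
The description of $V^\perp$ shows that $B$ is well defined. It also shows that the radical in the first argument is $N_1=N_\rR$ and the radical in the second is $N_2=N_\rL$. The form belonging to $\Lambda_E$ is the restriction of $B$ to $V_E$. Call its radicals $N_{1,E}$ and $N_{2,E}$.

Choose two bases of $V$, one for each argument, in which $B$ has the matrix $I_{\ell-h}\oplus0_h$. Write them as the rows of $\ell\times M$ matrices
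\[
G=\begin{bmatrix}G_0\\G_1\end{bmatrix},\qquad G'=\begin{bmatrix}G'_0\\G_2\end{bmatrix},
\]
where the rows of $G_j$ span $N_j$ for $j=1,2$. The matrix $W=G'^{\mathsf T}G$ has rank $\ell$ and does not depend on $E$. For $j=1,2$, let $Z_j=\{z\in\F^E:G_jz=0\}$. Its codimension $c_j$ in $\F^E$ is also the codimension of $N_j\cap V_E$ in $N_j$. Let $\tau$ be the rank of the pairing $z_2^{\mathsf T}Wz_1=(G'_0z_2)\cdot(G_0z_1)$ on $Z_2\times Z_1$. Then
\begin{equation}\label{eq:tau}
\rank W_{E,E}\le\tau+c_1+c_2 .
\end{equation}

Consider $u=G_0^{\mathsf T}\lambda+G_1^{\mathsf T}\mu\in V$. The functional $B(u,\cdot)$ vanishes on $V_E$ exactly when it is a combination of the coordinates in $E$, that is, when $\lambda\in G'_0Z_2$. This space has dimension $c-c_2$. Given $\lambda$, some $\mu$ makes $u$ vanish on $E$ exactly when $\lambda\perp G_0Z_1$. Hence $N_1\cap V_E$ has codimension $c-c_2-\tau$ in $N_{1,E}$. By symmetry, $N_2\cap V_E$ has codimension $c-c_1-\tau$ in $N_{2,E}$. Using parts 2) and 3) of Lemma~\ref{lem:pack}, we find
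\begin{align*}
h(\Lambda_E)&=h+c-c_1-c_2-\tau,\\
f(N_{1,E})&\le f(N_1)-c_1+4(c-c_2-\tau),\\
f(N_{2,E})&\le f(N_2)-c_2+4(c-c_1-\tau).
\end{align*}
Therefore $w(\Lambda_E)\le w(\Lambda)+c-\tau-(c_1+c_2)/4$, and \eqref{eq:tau} completes the proof.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\kappa\ge1$, let $\cN$ and $\theta\le1$ be as in Theorem~\ref{thm:orbit}, and let $\Theta$ be balanced. For every self-dual $\Lambda$,
\[
\kappa^{s(\Lambda)/2}d^{-w(\Lambda)}\big|\tr\big(\Theta\,\cN^{\otimes M}(R(\Lambda))\big)\big|\le\theta^{\ell(\Lambda)}.
\]
\end{lemma}
\begin{proof}
(a) At a lost position, $r(\Lambda)$ becomes $2^{-\ell}I$. By Lemma~\ref{lem:meas}, the left side is at most
\[
\kappa^{s/2}2^{-m(w+\ell)}=\theta^s2^{-m(\ell-h)}\le\theta^{\ell},
\]
where we used $2^{-m}\le\theta$ and $s\ge h$.

(b) At each position, $r(\Lambda)$ becomes $\E_E\cD_E(r(\Lambda))$, where $E$ contains each copy independently with probability $q$. By Lemmas~\ref{lem:meas} and~\ref{lem:erase}, and since $s\le2\ell$, the left side is at most
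\[
\kappa^{\ell}\Big(\E_E\,2^{-\frac14\rank W_{E,E}}\Big)^n .
\]
We can couple $E$ so that it contains two independent random sets $E_1$ and $E_2$, each sampled at rate $q/2$. Fix $\ell$ independent rows of $W$ and keep those in $E_1$. In the remaining matrix, fix a maximal independent set of columns and keep those in $E_2$. This shows that $\rank W_{E,E}$ stochastically dominates a binomial variable with parameters $\ell$ and $q^2/4$. Since $(1-2^{-1/4})/4>1/26$, the expectation is at most $(1-q^2/26)^\ell$.
\end{proof}

\section{Measuring noisy Clifford orbits}\label{sec:orbit}

\begin{proof}[Proof of Theorem~\ref{thm:orbit}]
Put $A=4^M=16^t$. The claim is trivial if $8A^3\theta>1$, so assume $8A^3\theta\le1$. In both noise models $\theta\ge1/d$. Hence $d\ge8A^3$, and Lemma~\ref{lem:gnw} applies.

Let $O_z$ be the nonzero POVM elements, so that $p_0(z)=\tr(O_z)/d^t$. The state
\[
\Theta=\sum_zp_0(z)\,\frac{O_z}{\tr O_z}\otimes\frac{O_z}{\tr O_z}
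\]
is balanced. Let $\sigma=(\sigma_1\otimes\dots\otimes\sigma_t)^{\otimes2}$, and let $\bar\sigma$ be its average under conjugation by $(C_{(1)}\otimes\dots\otimes C_{(t)})^{\otimes2}$. The mean $\chi^2$-divergence $\chi$ of $p_C$ from $p_0$ satisfies
\[
1+\chi=\E_C\sum_z\frac{p_C(z)^2}{p_0(z)}=d^M\tr\big(\Theta\,\cN^{\otimes M}(\bar\sigma)\big).
\]
If we replace $\Theta$ by the balanced state $\Theta_0=I/d^M$, the right side equals one. Write $\bar\sigma=d^{-M}\sum_{\Lambda\in\Sigma}\gamma(\Lambda)R(\Lambda)$ and subtract. The term $\Delta$ cancels, leaving
\begin{equation}\label{eq:chi}
\chi=\sum_{\Lambda\ne\Delta}\gamma(\Lambda)\tr\big((\Theta-\Theta_0)\,\cN^{\otimes M}(R(\Lambda))\big).
\end{equation}

We next bound $\gamma$. Averaging preserves inner products with the commutant. So \eqref{eq:gram} gives $(I+J)\gamma=F$, where $F$ is defined in Lemma~\ref{lem:state}, and $J$ has zero diagonal and off-diagonal entries $d^{-\dist(\Lambda,\Lambda')}$. The matrix with off-diagonal entries $(4A)^{-\dist(\Lambda,\Lambda')}$ and zero diagonal has row sums at most $\sum_{j\ge1}A^j(4A)^{-j}=1/3$. Expanding $J^i$ as a sum over paths and using the triangle inequality, we get $J^i(\Lambda,\Lambda')\le3^{-i}(4A/d)^{\dist(\Lambda,\Lambda')}$. The Neumann series thus converges, and
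\[
|(I+J)^{-1}(\Lambda,\Lambda')|\le\tfrac32(4A/d)^{\dist(\Lambda,\Lambda')}.
\]
Fix $\Lambda$, with parameters $\ell,s,w$, and group the subspaces $\Lambda'$ by their distance $j$ from it. We use the second bound of Lemma~\ref{lem:state} for $j\le\ell$ and the first for $j>\ell$. Since $w\le\ell$,
\begin{align*}
|\gamma(\Lambda)|&\le\tfrac32\,\kappa^{s/2}d^{-w}\sum_{j\le\ell}(4A^2)^j+\tfrac32\sum_{j>\ell}(4A^2/d)^j\\
&\le5\,(4A^2)^\ell\,\kappa^{s/2}d^{-w}.
\end{align*}

Insert this in \eqref{eq:chi} and apply Lemma~\ref{lem:noise} to $\Theta$ and to $\Theta_0$. At most $A^\ell$ subspaces have a given value of $\ell$, so
\[
\chi\le10\sum_{\ell\ge1}(4A^3\theta)^\ell\le80A^3\theta .
\]
Finally, $\E_C\TV(p_C,p_0)\le\frac12\sqrt\chi\le5\cdot64^t\sqrt\theta$.
\end{proof}

\textbf{Remark:} Let $\sigma$ be pure, let $\kappa=\kappa(\sigma)$, and let $\rho$ be the state of the $n-m\ge1$ surviving qubits. The $\chi^2$-divergence of a Bell measurement on $\rho\otimes\rho$ from the uniform distribution is $\kappa(\rho)-1$. The Clifford group is transitive on nonidentity Pauli operators, so the mean of this quantity is
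\[
(\kappa-1)\frac{4^{n-m}-1}{4^n-1}.
\]
A pure state has $\kappa\ge4/3$ by the Cauchy--Schwarz inequality. Thus the mean lies between $3\theta^2/16$ and $\theta^2$, as asserted in the introduction.

\section{Learning noisy circuits of $T$-depth one}\label{sec:learn}

\subsection{Circuits of full $T$-rank with lost qubits}
We first show that, behind a random Clifford stage, the $T$ stage lowers $\kappa$ for every input.

\begin{lemma}\label{lem:kappa}
For every $k$-qubit state $\ket\xi$ and a uniform $C_1\in\Cl_k$, we have $\E\,\kappa(T^{\otimes k}C_1\ket\xi)\le10(3/2)^k$.
\end{lemma}
\begin{proof}
Let $d=2^k$ and let $Q=d^{-2}\sum_PP^{\otimes4}$. This is a projector, and $\kappa(\sigma)=d^2\tr(Q\sigma^{\otimes4})$. By~\cite{ZKGG16}, the projector $P_{\rm sym}$ onto the symmetric subspace of four copies splits into $P_+=QP_{\rm sym}$ and $P_-=(I-Q)P_{\rm sym}$. Their ranges are inequivalent irreducible representations of the Clifford group, of dimensions
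\[
D_+=\frac{(d+1)(d+2)}6,\qquad D_-=\frac{(d-1)(d+4)}4D_+ .
\]
The weight of $\ket\xi^{\otimes4}$ on $P_+$ is $\kappa(\ket\xi)/d^2\le1/d$. By Schur's lemma, the Clifford average of $(\ket\xi\bra\xi)^{\otimes4}$ is at most $6Q/d^3+P_{\rm sym}/D_-$.

Let $\tilde Q=(T^\dag)^{\otimes4k}QT^{\otimes4k}$. Then $\tr(\tilde QP_{\rm sym})=D_+$ and
\[
\tr(\tilde QQ)=\Big(\frac1{16}\sum_{P,P'\in\{I,X,Y,Z\}}\tr(T^\dag PTP')^4\Big)^k=3^k .
\]
The desired mean is therefore at most $6(3/2)^k+d^2D_+/D_-\le6(3/2)^k+4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Let $m=\lfloor2k/5\rfloor$ and $U=C_2T^{\otimes k}C_1$. Here $C_2$ is uniform, and $C_1$ is independent of it and uniform subject to full $T$-rank. Among the $\prod_{i=1}^k(2^i+1)$ unsigned stabilizer groups, exactly $2^{k(k+1)/2}$ have an $X$ part of rank $k$. So the condition has probability $\prod_i(1+2^{-i})^{-1}>1/3$.

Fix a round. Given $C_1$, its outputs have the form required by Theorem~\ref{thm:orbit}(a), with $C=C_2$. Take for $\kappa$ the sum of the values $\kappa(\sigma_j)$ over the $t$ states entering the last Clifford stage. Complex conjugation preserves $\kappa(\cdot)$, so Lemma~\ref{lem:kappa} gives $\E\,\kappa\le30t(3/2)^k$. By Jensen's inequality, the mean total variation distance of the round is at most
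\[
\epsilon=5\cdot64^t\,(30t)^{1/4}(3/2)^{k/4}\,2^{-m/2}.
\]
For $t\le k/200$ this is $O(k^{1/4}2^{-0.023k})$.

Let $\Pi_U$ project onto the support of $\rho_U$. The surviving qubits have a state of rank at most $2^m$, so $\Pi_U$ has rank at most $4^m$. The distribution of $C_2$ is invariant under left multiplication by Pauli operators, and this operation conjugates $\Pi_U$. Hence $\E\,\Pi_U$ is a multiple of the identity and is at most $2^{2m-k}I\le2^{-k/5}I$. Lemma~\ref{lem:rounds} bounds the success probability by $2^{k/50}\epsilon+3\cdot2^{-k/5}=o(1)$.
\end{proof}

\textbf{Remark:} For computational basis inputs, we may add idle qubits to reach any $n\ge k$. Thus a learner on such inputs that uses Pauli and Bell measurements, and tolerates lost qubits, needs superpolynomially many queries when $k=\omega(\log n)$.

\textbf{Remark:} The outputs above stop looking maximally mixed once $t$ is a larger multiple of $k$. There are at most $2^{4k^2+6k}$ pairs $(C_1,C_2)$, and each $\rho_U^{\otimes t}$ is supported on a fraction at most $2^{-kt/5}$ of the space. For $t=25k$, the projector onto the span of all these supports accepts every $\rho_U^{\otimes t}$. It accepts the maximally mixed state with probability at most $2^{6k-k^2}$.

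\subsection{A learning algorithm with Bell measurements}
Algorithm~\ref{alg} gives the upper bound. It specializes two-copy Pauli tomography, in which signs are recovered by comparison with a known state~\cite{KGKB25,CGY24}. We make no claim about its running time.

\begin{algorithm}[t]
\KwIn{Copies of the state $\rho$ of the surviving qubits, and the numbers $n$ and $k$.}
\KwOut{All Pauli coefficients of $\rho$.}
\begin{enumerate}[1)]
\item Perform $90\cdot4^kn$ Bell measurements on $\rho\otimes\rho$. For each $P$, round the empirical mean of $P\otimes P$ to the nearest element $\nu_P$ of $\{0,2^{-k},2^{-k+1},\dots,1\}$.
\item By exhaustive search over $T$-depth one circuits, find a state $\sigma$ of the surviving qubits with $\tr(P\sigma)^2=\nu_P$ for all $P$.
\item Perform $90\cdot4^kn$ Bell measurements on $\rho\otimes\sigma$. For each $P$, output $\tr(P\sigma)$ times the sign of the empirical mean of $P\otimes P$.
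\end{enumerate}
\caption{Learning a $T$-depth one output state with lost qubits}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For any $n$-qubit $T$-depth one circuit with $k$ $T$ gates and any fixed set of lost qubits, Algorithm~\ref{alg} uses $O(4^kn)$ queries on $\ket{0^n}$. It recovers the noisy output state exactly with probability at least $1-e^{-n}$.
\end{theorem}
\begin{proof}
Each Pauli coefficient of $\rho$ has the form $\bra\phi(T^v)^\dag PT^v\ket\phi$ for the stabilizer state $\ket\phi=C_1\ket{0^n}$. Up to phase, $(T^v)^\dag PT^v$ is a Pauli operator times phase gates on the support of $v$. Conjugation by it preserves, up to sign, every stabilizer of $\ket\phi$ that commutes with all $Z_i$ on that support. These stabilizers form a subgroup of index at most $2^k$. The squared overlap of two stabilizer states is either zero or $2^{-n}$ times the size of their common unsigned stabilizer group. Hence $\tr(P\rho)^2$ belongs to the set in step 1).

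A Bell measurement measures all $P\otimes P$ simultaneously. By Hoeffding's inequality, all empirical means in steps 1) and 3) are accurate to $2^{-k}/3$, except with probability $4\cdot4^ne^{-5n}\le e^{-n}$. In that case $\nu_P=\tr(P\rho)^2$, so step 2) has a solution. The means in step 3) are $\tr(P\rho)\tr(P\sigma)=\pm\nu_P$, and their signs are found correctly whenever $\nu_P\ne0$.
\end{proof}

\subsection{Circuits of smaller $T$-rank with weak noise}
The state $(T\ket+)^{\otimes k}$ has $\kappa=(3/2)^k$, which is too large for Theorem~\ref{thm:orbit}(b). We obtain a bounded value by applying the $T$ gates to linearly dependent parities. Let $G$ be a binary $k\times a$ matrix with rows $g_i$, where $k=3a$. For $\alpha\in\F^a$ and $\beta\in\F^k$, define
\[
\ket{\psi_{\alpha,\beta}}=2^{-a/2}\sum_{y\in\F^a}(-1)^{\alpha\cdot y}e^{i\pi|Gy\oplus\beta|/4}\ket y,
\]
where $|\cdot|$ is the Hamming weight.

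\begin{lemma}\label{lem:flat}
There is a matrix $G$ such that $\kappa(\ket{\psi_{\alpha,\beta}})\le5$ for all $\alpha$ and $\beta$.
\end{lemma}
\begin{proof}
Let $\varphi(y)$ be the phase of the amplitude at $y$, and let $\varphi_u(y)=\varphi(y)\varphi(y+u)^*$. The expectation of $X^uZ^v$ is the Fourier coefficient $\E_y(-1)^{v\cdot y}\varphi_u(y)$. The fourth powers of the moduli of these coefficients sum over $v$ to $\E_x|\E_y\varphi_u(y)\varphi_u(y+x)^*|^2$. Up to a phase independent of $y$, the product inside equals $(-1)^{\sum_i(g_i\cdot u)(g_i\cdot x)(g_i\cdot y)}$, whose mean over $y$ is zero or one. Consequently
\[
\kappa(\ket{\psi_{\alpha,\beta}})=2^a\,\E_{u,x,y}\prod_{i=1}^k(-1)^{(g_i\cdot u)(g_i\cdot x)(g_i\cdot y)},
\]
which does not depend on $\alpha$ or $\beta$.

Choose the rows independently and uniformly. The system $g\cdot u=g\cdot x=g\cdot y=1$ is inconsistent only if one of $u$, $x$, $y$, and $u+x+y$ is zero, which has probability at most $4\cdot2^{-a}$. Otherwise it holds for a fraction $1/2$, $1/4$, or $1/8$ of all $g$, and each factor has mean between $0$ and $3/4$. Thus the mean of $\kappa$ over $G$ is at most $4+2^a(3/4)^{3a}\le5$.
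\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Fix $G$ from Lemma~\ref{lem:flat}. The circuit $U$ has $a=k/3$ data qubits and $k$ further qubits. It applies Hadamard gates to the data, adds $Gy$ to the further qubits by CNOT gates, applies $T^{\otimes k}$ to them, and undoes the CNOT gates. It then applies a uniform $C\in\Cl_a$ to the data. This circuit has $T$-depth one, and
\[
U\ket{\alpha,\beta}=C\ket{\psi_{\alpha,\beta}}\otimes\ket\beta .
\]
The noisy second factor is known to the learner, so it can be absorbed in the POVM. We may therefore consider the data qubits alone, both in the queries and in the hypothesis. By Theorem~\ref{thm:orbit}(b), for $t\le q^2k/2000$ a round has mean total variation distance at most
\[
\epsilon=5\sqrt5\cdot64^te^{-q^2k/156}\le12\cdot2^{-0.006q^2k}.
\]

Let $\Pi_U$ project onto the span of the vectors $PC\ket{\psi_{0,0}}$, where $P$ ranges over the Pauli operators of weight at most $a/8$. Its rank is at most $2^{H(1/8)a}3^{a/8}\le2^{3a/4}$, where $H$ is the binary entropy. Since $q\le1/10$, at most $a/8$ data qubits are depolarized with probability $1-o(1)$. So $\Pi_U$ accepts the noisy state with probability $1-o(1)$. Pauli invariance again gives $\E\,\Pi_U\le2^{-a/4}I$. By Lemma~\ref{lem:rounds}, the success probability is at most $2^{q^2k/200}\epsilon+3\cdot2^{-a/4}=o(1)$.
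\end{proof}

\section{Discussions}\label{sec:disc}
We have shown that the exponential dependence on the number of $T$ gates in~\cite{LC22}, although removable for ideal circuits, is necessary for few-copy learners that tolerate lost qubits. Neither conjugate queries nor measurements on a small linear number of copies avoid it. Without full $T$-rank, an arbitrarily small constant noise rate has the same effect on learners with computational basis inputs.

The restriction on the measurements cannot be dropped. There are only $2^{O(n^2)}$ circuits of $T$-depth one, and quantum hypothesis selection needs a number of copies that is polylogarithmic in the number of candidate states~\cite{BO21}. Our circuits therefore give an exponential advantage of large joint measurements over small ones, for states that are prepared with a single $T$ stage.

Several questions remain. We do not treat inputs that are entangled across queries or with a memory, nor learners that carry quantum information from one round to the next. We have not optimized the constants, and we do not know whether the factor $q^2$ in Theorem~\ref{thm:dep} can be replaced by $q$. We also prove no upper bound in terms of $k$ for depolarizing noise. Finally, our results concern the number of queries. They do not decide whether noiseless $T$-depth one states of arbitrary $T$-rank can be learned in polynomial time.

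\end{document}
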